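\documentclass[10pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{exxa}[theo]{Example}

\newcommand{\Pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ia}{\mathcal{I}_\alpha}
\newcommand{\equaldis}{\stackrel{d}{=}}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1}:}
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\begin{center}
{\Large\bf Maxima of Bivariate Skew Elliptical Triangular Arrays:\\[3pt]
a Short Proof for Gumbel and Weibull Radii}

\vskip 0.6cm
Claude. Autonomous unpublished manuscript
\end{center}
\vskip 0.6cm

\noindent{\bf Abstract:} Hashorva and Ling found the limit laws of the componentwise maxima of bivariate half-skew elliptical triangular arrays, under a H\"usler--Reiss type condition and for a random radius in the Gumbel or in the Weibull max-domain of attraction. We prove both of their theorems, under the same assumptions, by one short argument. Conditioning on the angle writes the probability of an exceedance as a single integral, whose limit follows by dominated convergence. The proof starts from the tail conditions that define the two domains and uses no earlier result on extremes or on elliptical distributions.

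\medskip
\noindent{\it Key words and phrases:} triangular array; half-skew elliptical distribution; H\"usler--Reiss distribution; max-domain of attraction; dominated convergence.

\section{Introduction}\label{sec1}

H\"usler and Reiss \cite{HR} discovered that the componentwise maxima of a bivariate Gaussian triangular array remain dependent in the limit if the correlation $\rho_n$ in the $n$th row satisfies $(1-\rho_n)\ln n\to\lambda^2$ with $\lambda\in[0,\infty)$. The limiting distribution function (df) is
\begin{equation}\label{H}
H_\lambda(x,y)=\exp\bigl(-e^{-x}\Phi(\lambda_{x,y})-e^{-y}\Phi(\lambda_{y,x})\bigr),
\qquad \lambda_{x,y}=\lambda+\frac{y-x}{2\lambda},
\end{equation}
where $\Phi$ is the $N(0,1)$ df. Its margins are $\Lambda(x)=\exp(-e^{-x})$. For $\lambda=0$ we read $\lambda_{x,y}$ as $\infty$, $0$ or $-\infty$ according as $y>x$, $y=x$ or $y<x$. Thus $2\lambda-\lambda_{x,y}=\lambda_{y,x}$ for every $\lambda\ge0$.

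Hashorva \cite{H05a,H05b,H13} extended this theory to elliptical arrays. In the bivariate case these are linear images of a spherical vector
\begin{equation}\label{polar}
(X,Y)=R(\cos\Theta,\sin\Theta),
\end{equation}
where $\Theta$ is uniform on $(-\pi,\pi)$ and independent of the radius $R>0$. A radius in the Gumbel max-domain of attraction (MDA) leads again to $H_\lambda$, whereas a radius in the Weibull MDA leads to a different family. Hashorva and Ling \cite{HL} treated both domains for the half-skew array, whose $n$th row $(X_{jn},Z_{jn})$, $1\le j\le n$, consists of independent copies of
\begin{equation}\label{skew}
(X,Z_n),\qquad Z_n=\rho_n|X|+\sqrt{1-\rho_n^2}\,Y,\qquad \rho_n\in(0,1].
\end{equation}
Their results are Theorems \ref{T1} and \ref{T2} below. The contribution of this paper is a simpler proof.

The proof in \cite{HL} splits the joint exceedance probability, for each $n$, at the angle where the two constraints on $R$ coincide. This angle is expanded asymptotically, and the pieces are transformed into beta integrals and evaluated with the help of results of Berman \cite[Chapter 12]{Berman}. The two domains are handled separately, and so are the marginal and the joint tails. Further cases arise from the position of the angle, from $\lambda=0$, and from a finite endpoint in the Gumbel MDA. One could instead reduce the problem by symmetry to the elliptical theorems of \cite{H05a,H05b,H13}, but the asymptotic analysis would then lie in those theorems.

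We also use polar coordinates, but we do not split before taking the limit. Given the angle, the two exceedance events are nested, so their union has the larger of the two probabilities. Since the maximum is continuous, it can stay under the integral sign as $n\to\infty$. A multiple of $1/(1+t^2)$ dominates the rescaled integrand over the whole range of angles, so no truncation is needed. The resulting formula \eqref{limit} covers both domains, every $\lambda\in[0,\infty)$ and every endpoint, and it contains the marginal tails as special cases.

Several ingredients have appeared before. The rescaling of radius and angle that turns cosines into parabolas is familiar from convex hulls of spherical samples, see Eddy and Gale \cite{EG}, and from conditional limit theorems, see \cite{Berman,FS,BS}. The bound in Lemma \ref{L1} is a weak form of known tail bounds, see Davis and Resnick \cite{DR} and Foug\`eres and Soulier \cite{FS}. Barbe and Seifert \cite{BS} use such a bound to prove tightness of the rescaled angle. The expression of $-\ln H_\lambda$ as the integral of a maximum of two weighted normal densities is Smith's storm model \cite{Smith}. For Gaussian arrays without skewing, Molchanov and Schmutz \cite[Proposition 2.1]{MS} recently gave a short derivation of \eqref{H} that also applies dominated convergence to the probability of a union. It relies on Gaussian regression and on the explicit normal density.

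Section \ref{sec2} states the theorems, Section \ref{sec3} applies them to two radii, and Section \ref{sec4} proves them. The Appendix proves the elementary tail bound and verifies the remarks.

\section{Main Results}\label{sec2}

Throughout, the array is given by \eqref{polar} and \eqref{skew}, and
\[
M_{n1}=\max_{1\le j\le n}X_{jn},\qquad M_{n2}=\max_{1\le j\le n}Z_{jn}.
\]
We write $F$ for the df of $R$, $\bar F=1-F$ for its tail, and $x_F\in(0,\infty]$ for its right endpoint. We do not assume that $F$ is continuous. The theorems and remarks of this section are due to Hashorva and Ling \cite{HL}.

\subsection{Gumbel MDA}

Here the assumption is that, for some positive function $w$,
\begin{equation}\label{Gumbel}
\lim_{u\uparrow x_F}\frac{\bar F(u+s/w(u))}{\bar F(u)}=e^{-s},\qquad s\in\R .
\end{equation}
With $G$ the df of $X$, put for large $n$
\begin{equation}\label{bn}
b_n=\inf\{x:G(x)>1-1/n\},\qquad a_n=1/w(b_n).
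\end{equation}

\begin{theo}\label{T1}
Assume \eqref{Gumbel}, let $a_n,b_n$ be as in \eqref{bn}, and suppose that
\begin{equation}\label{C1}
\lim_{n\to\infty}\frac{(1-\rho_n)b_n}{a_n}=2\lambda^2,\qquad \lambda\in[0,\infty).
\end{equation}
Then for all $x,y\in\R$
\begin{equation}\label{res1}
\lim_{n\to\infty}\Pk{\frac{M_{n1}-b_n}{a_n}\le x,\ \frac{M_{n2}-(b_n+a_n\ln2)}{a_n}\le y}
=H_\lambda(x,y+\ln2)\,\Lambda(y+\ln 2),
\end{equation}
and the df of $(M_{n2}-b_n-a_n\ln 2)/a_n$ converges to $\Lambda$.
\end{theo}

\begin{remark}\label{R1}
Keep \eqref{Gumbel} and \eqref{bn}.

$a)$ Let both components be skewed, that is, replace $(X,Z_n)$ by
\begin{equation}\label{both}
\Bigl(\rho_{1n}|X|+\sqrt{1-\rho_{1n}^2}\,Y,\ \ \rho_{2n}|X|+\sqrt{1-\rho_{2n}^2}\,Y\Bigr),\qquad \rho_{1n},\rho_{2n}\in(0,1].
\end{equation}
If $\rho_{in}$ satisfies \eqref{C1} with $\lambda_i$, $i=1,2$, then the maxima, both centred at $b_n+a_n\ln2$ and divided by $a_n$, have the limiting df $H_{|\lambda_1-\lambda_2|}$.

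$b)$ If \eqref{C1} is replaced by $\rho_n=\rho\in(0,1)$, then the limit in \eqref{res1} is $\Lambda(x)\Lambda(y)$.
\end{remark}

\subsection{Weibull case}

Now let $x_F=1$ and assume that, for some $\alpha>0$,
\begin{equation}\label{Weibull}
\lim_{t\downarrow0}\frac{\bar F(1-ts)}{\bar F(1-t)}=s^\alpha,\qquad s>0.
\end{equation}
With $s_+=\max(s,0)$, define
\[
\Ia=\frac{\sqrt2}{\pi}\int_0^1(1-s^2)^\alpha\,ds,\qquad
\Upsilon_\alpha(t)=\frac{\int_{-\infty}^t(1-s^2)_+^\alpha\,ds}{\int_{-1}^1(1-s^2)^\alpha\,ds},\quad t\in[-\infty,\infty],
\]
and for $x,y<0$
\[
V_\lambda(x,y)=\Ia\left(|x|^{\alpha+1/2}\,\Upsilon_\alpha\biggl(\frac{\lambda_{x,y}}{\sqrt{2|x|}}\biggr)
+|y|^{\alpha+1/2}\,\Upsilon_\alpha\biggl(\frac{\lambda_{y,x}}{\sqrt{2|y|}}\biggr)\right).
\]

\begin{theo}\label{T2}
Assume \eqref{Weibull}, and let $u_n\downarrow0$ satisfy
\begin{equation}\label{C2}
\lim_{n\to\infty}\frac{1-\rho_n}{u_n}=2\lambda^2,\qquad\lambda\in[0,\infty).
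\end{equation}
$a)$ For every $y<0$
\[
\lim_{n\to\infty}\frac{\Pk{Z_n>1+u_ny}}{u_n^{1/2}\bar F(1-u_n)}=2\Ia|y|^{\alpha+1/2}.
\]
$b)$ If moreover $nu_n^{1/2}\bar F(1-u_n)\to1$, then for all $x,y<0$
\begin{equation}\label{res2}
\lim_{n\to\infty}\Pk{\frac{M_{n1}-1}{u_n}\le x,\ \frac{M_{n2}-1}{u_n}\le y}
=\exp\bigl(-V_\lambda(x,y)-\Ia|y|^{\alpha+1/2}\bigr).
\end{equation}
\end{theo}

\begin{remark}\label{R2}
Keep \eqref{Weibull}, and let $u_n\downarrow0$ with $nu_n^{1/2}\bar F(1-u_n)\to1$.

$a)$ For the array \eqref{both}, with $\rho_{in}$ satisfying \eqref{C2} with $\lambda_i$, $i=1,2$, the limit in \eqref{res2} is $\exp(-2V_{|\lambda_1-\lambda_2|}(x,y))$.

$b)$ If \eqref{C2} is replaced by $\rho_n=\rho\in(0,1)$, then the limit in \eqref{res2} is $\exp(-\Ia|x|^{\alpha+1/2}-2\Ia|y|^{\alpha+1/2})$.
\end{remark}

\section{Examples}\label{sec3}

\begin{exxa}[Bounded radius in the Gumbel MDA]
Let $\bar F(r)=\exp(-r/(1-r))$ for $0\le r<1$. Then \eqref{Gumbel} holds with $w(u)=(1-u)^{-2}$. Taking logarithms in \eqref{norm} below gives $(1-b_n)\ln n\to1$. Hence Theorem \ref{T1} applies when $(1-\rho_n)(\ln n)^2\to2\lambda^2<\infty$.
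\end{exxa}

\begin{exxa}[Uniform distribution on the unit disc]
Here $F(r)=r^2$ on $[0,1]$, so \eqref{Weibull} holds with $\alpha=1$, and we may take $u_n=(2n)^{-2/3}$. If $(2n)^{2/3}(1-\rho_n)\to2\lambda^2<\infty$, then \eqref{res2} holds with $\mathcal I_1=2\sqrt2/(3\pi)$ and $\Upsilon_1(t)=(2+3t-t^3)/4$ for $|t|\le1$.
\end{exxa}

\section{Proofs}\label{sec4}

Conditions \eqref{Gumbel} and \eqref{Weibull} both have the form
\begin{equation}\label{g}
\lim_{u\uparrow x_F}\frac{\bar F(u+s\,a(u))}{\bar F(u)}=g(s),\qquad s\in\R,
\end{equation}
with $a(u)=1/w(u)$, $g(s)=e^{-s}$ in the first case and $a(u)=1-u$, $g(s)=(1-s)_+^\alpha$ in the second. In both cases $g$ is continuous and non-increasing. Set $g(\infty)=0$ and
\[
L(x,z)=\int_{-\infty}^z g(x+t^2/2)\,dt .
\]
The two lemmas below assume either \eqref{Gumbel} or \eqref{Weibull}. The first follows from a doubling argument, given in the Appendix.

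\begin{lem}\label{L1}
We have $a(u)/u\to0$ as $u\uparrow x_F$. Moreover, there is $u_0<x_F$ such that
\[
\bar F(u+s\,a(u))\le\frac2s\,\bar F(u),\qquad u_0\le u<x_F,\quad s>0 .
\]
\end{lem}

\begin{lem}\label{L2}
Let $b_n<x_F$ be any sequence tending to $x_F$. Put $a_n=a(b_n)$ and $\delta_n=\sqrt{a_n/b_n}$, and assume \eqref{C1}. For $x,y\in(-\infty,\infty]$ let
\[
P_n(x,y)=\Pk{X>b_n+a_nx\ \text{ or }\ Z_n>b_n+a_ny}.
\]
Then
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac{2\pi P_n(x,y)}{\delta_n\bar F(b_n)}
=\int_\R\max\Bigl\{g\Bigl(x+\frac{t^2}2\Bigr),\,g\Bigl(y+\frac{(t-2\lambda)^2}2\Bigr)\Bigr\}\,dt+L(y,\infty).
\end{equation}
The right-hand side is $L(x,\infty)$ if $y=\infty$, and $2L(y,\infty)$ if $x=\infty$. For finite $x,y$ it equals
\begin{equation}\label{value}
L(x,\lambda_{x,y})+L(y,\lambda_{y,x})+L(y,\infty).
\end{equation}
\end{lem}

\proofof{Lemma \ref{L2}}
Let $\psi_n=\arccos\rho_n\in[0,\pi/2)$. Since $\delta_n\to0$ by Lemma \ref{L1}, condition \eqref{C1} says that $\tau_n:=\psi_n/\delta_n\to2\lambda$.

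\smallskip
\emph{An exact formula.} By symmetry, $(X,Y)\equaldis R(S\cos T,\sin T)$, where $R,S,T$ are independent, $S=\pm1$ with equal probabilities, and $T$ is uniform on $(-\pi/2,\pi/2)$. Hence
\[
(X,Z_n)\equaldis\bigl(SR\cos T,\ R\cos(T-\psi_n)\bigr).
\]
For large $n$ both thresholds in $P_n(x,y)$ are at least $b_n/2>0$. Given $S$ and $T$, each of the two exceedance events then has the form $\{R>r\}$ with $r\in(0,\infty]$. So the events are nested, and the first is empty if $S=-1$. Put
\[
f_n(x,t)=\frac{\Pk{R\cos(\delta_nt)>b_n+a_nx}}{\bar F(b_n)}.
\]
Averaging over $S$ and over $T=\delta_nt$ gives
\begin{equation}\label{exact}
\frac{2\pi P_n(x,y)}{\delta_n\bar F(b_n)}
=\int_{|\delta_nt|<\pi/2}\Bigl(\max\{f_n(x,t),f_n(y,t-\tau_n)\}+f_n(y,t-\tau_n)\Bigr)\,dt .
\end{equation}

\smallskip
\emph{Passage to the limit.} As $f_n(\infty,\cdot)=0$, it suffices to study $f_n(x,\cdot)$ for a fixed $x\in\R$. If $t_n\to t$, then $b_n\delta_n^2=a_n$ gives
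\[
\frac{b_n+a_nx}{\cos(\delta_nt_n)}=b_n+a_n\Bigl(x+\frac{t^2}2+o(1)\Bigr).
\]
Since $\bar F$ is monotone and $g$ is continuous, \eqref{g} yields
\begin{equation}\label{point}
f_n(x,t_n)\to g(x+t^2/2).
\end{equation}
Next, $1/\cos\theta\ge1+\theta^2/2$ for $|\theta|<\pi/2$, and $\cos\theta\le0$ for $\pi/2\le|\theta|\le\pi$. Together with $b_n+a_nx\ge b_n/2$, this shows that for all large $n$
\begin{equation}\label{dom}
f_n(x,t)\le\frac{\bar F\bigl(b_n+a_n(x+t^2/4)\bigr)}{\bar F(b_n)}\le\frac{C_x}{1+t^2},\qquad |\delta_nt|\le\pi,
\end{equation}
with $C_x$ independent of $n$ and $t$. Indeed, the middle term is at most $\bar F(b_n+a_nx)/\bar F(b_n)\le g(x)+1$, and by Lemma \ref{L1} it is at most $2/(x+t^2/4)$ whenever $x+t^2/4>0$.

In \eqref{exact} we have $|\delta_n(t-\tau_n)|<\pi$, and $\tau_n$ is bounded. By \eqref{dom} the integrand is therefore at most a constant times $1/(1+t^2)$. Now \eqref{limit} follows from \eqref{point} by dominated convergence.

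\smallskip
\emph{The value of the limit.} The cases $x=\infty$ and $y=\infty$ are immediate. For finite $x,y$, the first argument of $g$ in \eqref{limit} minus the second is $x-y+2\lambda(t-\lambda)$. This is non-positive for $t<\lambda_{x,y}$ and non-negative for $t>\lambda_{x,y}$, also when $\lambda=0$. As $g$ is non-increasing, the integral equals $L(x,\lambda_{x,y})+L(y,2\lambda-\lambda_{x,y})$, which gives \eqref{value}. \QED

\proofof{Theorem \ref{T1}}
Here $L(x,z)=\sqrt{2\pi}\,e^{-x}\Phi(z)$. The df $G$ of $R\cos\Theta$ is continuous and has right endpoint $x_F$. Hence $\Pk{X>b_n}=1/n$, $b_n<x_F$ and $b_n\to x_F$. Lemma \ref{L2} at $(x,y)=(0,\infty)$, where $\rho_n$ plays no role, gives
\begin{equation}\label{norm}
n\delta_n\bar F(b_n)\to\sqrt{2\pi}.
\end{equation}
By the same lemma, for $x,y\in\R$,
\[
nP_n(x,y)\to e^{-x}\Phi(\lambda_{x,y})+e^{-y}\Phi(\lambda_{y,x})+e^{-y},\qquad nP_n(\infty,y)\to2e^{-y}.
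\]
Independence within a row gives
\begin{equation}\label{power}
\Pk{M_{n1}\le b_n+a_nx,\ M_{n2}\le b_n+a_ny}=(1-P_n(x,y))^n .
\end{equation}
Both assertions follow on replacing $y$ by $y+\ln2$. \QED

\proofof{Theorem \ref{T2}}
Apply Lemma \ref{L2} with $b_n=1-u_n$. Then $a_n=u_n$ and $\delta_n/u_n^{1/2}\to1$, and \eqref{C2} gives \eqref{C1}. Also $1+u_nx=b_n+a_n(1+x)$ and $\lambda_{1+x,1+y}=\lambda_{x,y}$. For $x<0$, the substitution $t=s\sqrt{2|x|}$ shows that
\[
\frac{L(1+x,z)}{2\pi}=\frac1{2\pi}\int_{-\infty}^z\bigl(|x|-t^2/2\bigr)_+^\alpha\,dt
=\Ia|x|^{\alpha+1/2}\,\Upsilon_\alpha\biggl(\frac z{\sqrt{2|x|}}\biggr).
\]
Thus $a)$ is the lemma at the point $(\infty,1+y)$. Under the assumption of $b)$, the lemma gives $nP_n(1+x,1+y)\to V_\lambda(x,y)+\Ia|y|^{\alpha+1/2}$, and \eqref{res2} follows from \eqref{power}. \QED

\section*{Appendix}

\proofof{Lemma \ref{L1}}
Under \eqref{Weibull} both claims are clear, since $a(u)=1-u$ and $\bar F(u+s\,a(u))=0$ for $s\ge1$.

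Assume \eqref{Gumbel} and write $u'=u+a(u)$. As $u\uparrow x_F$ we have $\bar F(u')/\bar F(u)\to e^{-1}$, so eventually $u<u'<x_F$. Applying \eqref{Gumbel} at $u'$ and at $u$, we get
\[
\frac{\bar F(u'+a(u'))}{\bar F(u)}\to e^{-2},\qquad \frac{\bar F(u'+2a(u))}{\bar F(u)}\to e^{-3}.
\]
Since $\bar F$ is non-increasing, there is $u_0<x_F$ such that for all $u\in[u_0,x_F)$
\[
u'\in[u_0,x_F),\qquad \bar F(u')\le\tfrac12\bar F(u),\qquad a(u')\le2a(u).
\]
Iterating the map $u\mapsto u'$ a total of $k$ times moves $u$ by at most $(2^k-1)a(u)$, and each step at least halves $\bar F$. Hence for $2^k\le s<2^{k+1}$, $k\ge0$,
\[
\bar F(u+s\,a(u))\le2^{-k}\bar F(u)\le\frac2s\,\bar F(u).
\]
For $0<s<1$ the bound holds by monotonicity.

The iterates stay below $x_F$, so $\bar F(u)\to0$ as $u\uparrow x_F$. By \eqref{Gumbel}, also $\bar F(u-Ka(u))\to0$ for each $K>0$. As $\bar F=1$ on $(-\infty,0]$, eventually $u>Ka(u)$. Therefore $a(u)/u\to0$. \QED

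\proofof{Remarks \ref{R1} and \ref{R2}}
We use the notation of the proof of Lemma \ref{L2}.

$a)$ For the array \eqref{both} the sign $S$ plays no role. The integrand in \eqref{exact} becomes
\[
2\max\{f_n(x,t-\tau_{1n}),f_n(y,t-\tau_{2n})\},\qquad \tau_{in}=\delta_n^{-1}\arccos\rho_{in}\to2\lambda_i .
\]
Dominated convergence applies by \eqref{point} and \eqref{dom}. After a translation of $t$, and a reflection if $\lambda_1>\lambda_2$, the limit is twice the integral in \eqref{limit} with $\lambda=|\lambda_1-\lambda_2|$. So \eqref{value} is replaced by $2L(x,\lambda_{x,y})+2L(y,\lambda_{y,x})$.

$b)$ For fixed $\rho\in(0,1)$, relations \eqref{exact}--\eqref{dom} still hold, and $\tau_n\to\infty$. Write the maximum in \eqref{exact} as the sum minus the minimum. By \eqref{dom} and dominated convergence, the integral of the minimum tends to $0$. Since $\arccos\rho<\pi/2$, the ranges of both $t$ and $t-\tau_n$ exhaust $\R$. Hence the integrals of $f_n(x,t)$ and $f_n(y,t-\tau_n)$ tend to $L(x,\infty)$ and $L(y,\infty)$. So \eqref{value} is replaced by $L(x,\infty)+2L(y,\infty)$.

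Inserting these values in the proofs of Theorems \ref{T1} and \ref{T2} gives the stated limits. \QED

\begin{thebibliography}{99}

\bibitem{BS} Ph.~Barbe and M.~I. Seifert. A conditional limit theorem for a bivariate representation of a univariate random variable and conditional extreme values. Preprint, arXiv:1311.0540, 2013.

\bibitem{Berman} S.~M. Berman. \emph{Sojourns and Extremes of Stochastic Processes}. Wadsworth \& Brooks/Cole, 1992.

\bibitem{DR} R.~A. Davis and S.~I. Resnick. Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution. \emph{Stochastic Process. Appl.}, 30:41--68, 1988.

\bibitem{EG} W.~F. Eddy and J.~D. Gale. The convex hull of a spherically symmetric sample. \emph{Adv. in Appl. Probab.}, 13(4):751--763, 1981.

\bibitem{FS} A.-L. Foug\`eres and P.~Soulier. Limit conditional distributions for bivariate vectors with polar representation. \emph{Stoch. Models}, 26:54--77, 2010. arXiv:0904.0580.

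\bibitem{H05a} E.~Hashorva. Elliptical triangular arrays in the max-domain of attraction of H\"usler--Reiss distribution. \emph{Statist. Probab. Lett.}, 72:125--135, 2005.

\bibitem{H05b} E.~Hashorva. On the max-domain of attractions of bivariate elliptical arrays. \emph{Extremes}, 8(3):225--233, 2005.

\bibitem{H13} E.~Hashorva. Minima and maxima of elliptical arrays and spherical processes. \emph{Bernoulli}, 19(3):886--904, 2013.

\bibitem{HL} E.~Hashorva and C.~Ling. Maxima of skew elliptical triangular arrays. \emph{Comm. Statist. Theory Methods}, 45(12):3692--3705, 2016. arXiv:1312.2153.

\bibitem{HR} J.~H\"usler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.}, 7:283--286, 1989.

\bibitem{MS} I.~Molchanov and M.~Schmutz. H\"usler--Reiss meet Black--Scholes. Preprint, arXiv:2612.44673.

\bibitem{Smith} R.~L. Smith. Max-stable processes and spatial extremes. Unpublished manuscript, 1990.

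\end{thebibliography}

\end{document}
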